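\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{claim}{Claim}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\N}{\mathcal{N}}

\title{A Short Proof of the Generalization Bound for\\ Adversarial Counterfactual Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the exposure mechanism of a recommender system is unknown, a model can be trained against the worst mechanism in a Wasserstein ball. Xu, Ruan, Korpeoglu, Kumar and Achan gave a generalization bound for this approach. Their proof combines strong duality, McDiarmid's inequality, symmetrization, a sub-Gaussian increment estimate and Dudley's theorem. We give a proof of under a page whose only outside ingredient is Hoeffding's inequality for one bounded function. It is uniform over the candidate models and lowers the entropy constant from $24$ to $9$. The original argument relies on two conventions that its statement omits. We make them explicit and show that the statement is false without them.
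\end{abstract}

\section{Introduction}

Users of a recommender system give feedback only on the items they are shown. Dividing each loss by the probability of exposure corrects for this, but the probability usually cannot be recovered from the feedback. Xu et al.\ \cite{xu} therefore minimize the largest propensity-weighted risk over a Wasserstein ball of exposure mechanisms. Their main result \cite[Theorem 1]{xu} bounds that risk by an empirical average, a term proportional to the radius of the ball, and an error of order $1/\sqrt n$.

Their proof follows the usual route in distributionally robust learning \cite{lee,sinha}. The worst-case risk is first identified with the value of a dual problem, which requires exchanging an integral with a supremum over measurable maps. The uniform deviation of the dual loss is then concentrated around its mean, the mean is compared with a Rademacher process, the process is shown to be sub-Gaussian, and Dudley's theorem is applied.

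Most of this can be removed. The needed half of duality is the definition of the dual loss, integrated once. Also, the entropy is measured in the supremum norm, so the covers can be fixed before the sample is drawn, and one union bound over their centers gives the final estimate. Our contributions are the following.
\begin{itemize}
\item We prove the bound from Hoeffding's inequality, with explicit constants and uniformly over the candidate models (Theorem~\ref{thm:main}). The proof uses no duality theorem, no theorem on suprema of random processes, and no result of \cite{xu}.
\item We state the two conventions on which the original argument depends, and show that the printed statement needs both (Claim~\ref{claim:nec} and Section~\ref{sec:examples}).
\item On a finite sample space, we derive the bound directly from the distance between exposure mechanisms and compute its constant (Corollary~\ref{cor:finite}).
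\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

An observation $h=(\mathbf x,\mathbf z,y)$ consists of user features, item features and feedback. It lies in a separable metric space $\X$. The sample $H_1,\dots,H_n$ is i.i.d.\ from $P$, with empirical distribution $P_n$. The cost $c:\X\times\X\to[0,\infty)$ is continuous and satisfies $c(h,h)=0$. For a distribution $R$, the Wasserstein distance $W_c(P,R)$ is the infimum of $\E\,c(H,H')$ over the couplings with $H\sim P$ and $H'\sim R$. We write $\|\cdot\|$ for the supremum norm.

A candidate model $f\in\F$ has a Borel loss $\delta_f(h)=\delta(y,f(\mathbf x,\mathbf z))$ with $\|\delta_f\|\le M$, where $M>0$. An exposure model $g\in\Gc$ has a Borel propensity score $q_g=G(g)$ with values in $[\mu,1]$, where $\mu>0$. The true exposure model is $g^*$, and
\[
\tilde\Gc(\rho)=\{g\in\Gc: W_c(G(g),G(g^*))\le\rho\}.
\]
For a fixed Borel propensity score $q:\X\to[\mu,1]$ and $\gamma\ge0$, the \emph{cost-regulated loss} is
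\[
\Delta_\gamma(f;h)=\sup_{h'\in\X}\Big\{\frac{\delta_f(h')}{q(h')}-\gamma c(h,h')\Big\}.
\]
For a class $\mathcal A$ of bounded functions, $\N(r;\mathcal A)$ is the least number of closed $\|\cdot\|$-balls of radius $r$ that cover it, and $\J(\mathcal A)=\int_0^\infty\sqrt{\log\N(r;\mathcal A)}\,dr$. The centers may be any bounded functions. Requiring them to lie in $\mathcal A$ only increases $\J$, so our bounds also hold under that definition.

\medskip\noindent\textbf{The original bound.}

Let $\tilde\F=\{\delta_f:f\in\F\}$. Theorem 1 of \cite{xu} asserts that for each $\gamma\ge0$ and $\rho>0$, with probability at least $1-\epsilon$,
\begin{equation}
\label{eq:orig}
\sup_{g\in\tilde\Gc(\rho)}\E_P\Big[\frac{\delta_f}{q_g}\Big]\le c_1\gamma\rho+\E_{P_n}[\Delta_\gamma(f;H)]+\frac{24\J(\tilde\F)+c_2\big(M,\sqrt{\log(2/\epsilon)},\gamma\big)}{\sqrt n}.
\end{equation}
The constant $c_1$ is unspecified. The function $c_2$ is described as linear, and the term that the proof produces is a multiple of $M\sqrt{\log(1/\epsilon)}$. The statement has no quantifier on $f$, but the proof treats all $f$ simultaneously. We prove this stronger version.

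\medskip\noindent\textbf{Two conventions in the original proof.}

The first convention concerns the entropy. The increments in \cite[Appendix A.3]{xu} are measured by $\|\delta_f/q-\delta_{f'}/q\|$, so the entropy used there is that of the weighted class
\[
\Uc=\{\delta_f/q:f\in\F\},\qquad\text{whose members are bounded by } B=M/\mu .
\]
Dividing the centers of a cover by $q$ gives $\J(\Uc)\le\J(\tilde\F)/\mu$. Section~\ref{sec:examples} shows that a bound uniform in $f$ cannot ignore the weights.

The second convention concerns the ball. Define the measure $P_g$ and its mass $m_g$ by
\begin{equation}
\label{eq:Pg}
dP_g=\frac{q}{q_g}\,dP,\qquad m_g=P_g(\X),\qquad\text{so that}\qquad \E_P\Big[\frac{\delta_f}{q_g}\Big]=\int\frac{\delta_f}{q}\,dP_g .
\end{equation}
The first display of \cite[Appendix A.3]{xu} bounds this integral by the dual value of a Wasserstein ball around $P$. It thereby treats a small change of mechanism as a small transport of the data:
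\begin{equation}
\label{eq:T}
m_g=1\quad\text{and}\quad W_c(P,P_g)\le c_1\rho\qquad\text{for all } g\in\tilde\Gc(\rho).\tag{T}
\end{equation}
If mechanisms are scaled so that $P_g$ is a distribution, and are compared through these distributions with $q=q_{g^*}$, then \eqref{eq:T} holds by definition with $c_1=1$. Whatever meaning is given to the distance between two propensity scores, the asserted bound itself forces \eqref{eq:T}.

\begin{claim}
\label{claim:nec}
Let $\X$ be complete, and fix $P,c,q,M,\epsilon,\rho,c_1$ and the set $\tilde\Gc(\rho)$. Suppose that for every single Borel loss bounded by $M$, every $\gamma\ge0$ and every $n$, inequality \eqref{eq:orig} holds with probability at least $1-\epsilon>0$. Then \eqref{eq:T} holds.
\end{claim}

The proof is in Appendix~\ref{app:claim}. The claim shows that assuming \eqref{eq:T} loses no generality, and it plays no part in the proof of the bound.

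\section{Method}
\label{sec:method}

We regard $\Delta_\gamma$ as the result of applying an operator $S$ to the weighted loss. This operator fixes the zero function and does not increase distances in the supremum norm. We cover $\Uc$ at the radii $B,B/2,B/4,\dots$ and join each center to one nearby center of the preceding cover. The result is a tree, rooted at zero, that does not depend on the sample. After applying $S$, each edge corresponds to a single small function, to which Hoeffding's inequality applies. Adding the resulting thresholds along a branch gives both the entropy term and the confidence term.

\subsection{Theoretical property}

For $\epsilon\in(0,1)$, put
\[
\varepsilon_n=\frac{9\J(\Uc)+9B\sqrt{\log(2/\epsilon)}}{\sqrt n}.
\]
The main result follows, and its complete proof is in Appendix~\ref{app:thm}.

\begin{theorem}
\label{thm:main}
Fix $\gamma\ge0$. With probability at least $1-\epsilon$, simultaneously for all $f\in\F$ and all distributions $R$ with $W_c(P,R)<\infty$,
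\begin{equation}
\label{eq:master}
\E_R\Big[\frac{\delta_f}{q}\Big]\le\gamma W_c(P,R)+\E_{P_n}[\Delta_\gamma(f;H)]+\varepsilon_n .
\end{equation}
On the same event, for all $f\in\F$ and all $\rho,c_1>0$ that satisfy \eqref{eq:T},
\begin{equation}
\label{eq:main}
\sup_{g\in\tilde\Gc(\rho)}\E_P\Big[\frac{\delta_f}{q_g}\Big]\le c_1\gamma\rho+\E_{P_n}[\Delta_\gamma(f;H)]+\varepsilon_n .
\end{equation}
\end{theorem}

Inequality \eqref{eq:main} is the bound of \cite{xu}, with $9$ in place of $24$ and with $c_2=9(M/\mu)\sqrt{\log(2/\epsilon)}$. It does not need $c$ to be convex or $G$ to be bijective. For one fixed $f$ we may take $\F=\{f\}$, so that $\J(\Uc)=0$, and \eqref{eq:orig} follows with the unweighted term $24\J(\tilde\F)$ as printed.

The notation of \cite{xu} also permits reading $q$ as the adversary's own score $q_g$. In that case $P_g=P$, and \eqref{eq:master} with $R=P$ gives the bound for each fixed $g$, uniformly in $f$, with no condition on the ball. For a fixed $f$ and a $g$ that attains the supremum, this is again \eqref{eq:orig} as printed.

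\subsection{The constant on a finite sample space}

Section 3 of \cite{xu} takes $\X$ to be the finite set of observed data and regards a propensity score as the density of a distribution on $\X$. In this setting we can dispense with \eqref{eq:T} and work with the distance between those distributions. The short computation is in Appendix~\ref{app:cor}.

\begin{corollary}
\label{cor:finite}
Let $\X$ be finite, with $0<a\le c(h,h')\le D$ for $h\ne h'$. Suppose that each $q_g$, including $q=q_{g^*}$, is the density of a distribution $Q_g$ with respect to a fixed measure $\nu$, where $P\le\kappa\nu$. Let $\tilde\Gc(\rho)=\{g\in\Gc:W_c(Q_g,Q_{g^*})\le\rho\}$ and $K=2\kappa/(a\mu)$. On the event of Theorem~\ref{thm:main}, for all $f\in\F$ and $\rho>0$,
\begin{align}
\sup_{g\in\tilde\Gc(\rho)}\frac1{m_g}\E_P\Big[\frac{\delta_f}{q_g}\Big]&\le KD\gamma\rho+\E_{P_n}[\Delta_\gamma(f;H)]+\varepsilon_n,\label{eq:scaled}\\
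\sup_{g\in\tilde\Gc(\rho)}\E_P\Big[\frac{\delta_f}{q_g}\Big]&\le K(D\gamma+B)\rho+\E_{P_n}[\Delta_\gamma(f;H)]+\varepsilon_n.\label{eq:unscaled}
\end{align}
\end{corollary}

Thus the scaled risk obeys the bound for every $\gamma\ge0$, with $c_1=KD$. The unscaled risk obeys it for every $\gamma>0$, with $c_1=K(D+B/\gamma)$. In the remaining case, the unscaled risk at $\gamma=0$, the bound is false (Section~\ref{sec:examples}).

\section{Relation to other work}

The closest results are Theorem 1 of Lee and Raginsky \cite{lee}, which has the same entropy integral and the constant $24$, and the robustness certificate of Sinha et al.\ \cite{sinha}. Both are inequalities of the type \eqref{eq:master}, and both are derived from strong duality and general bounds for empirical processes. The later analyses of Le and Malick \cite{le} and of Birrell and Shen \cite{birrell} reach further conclusions, and also rest on these two tools. Zhang, Yang and Gao \cite{zhang} give a short proof of strong duality, which leaves the probabilistic steps in place.

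The ideas in our proof are classical. The transport step is weak duality \cite{gao,villani}, and Chu \cite{chu} likewise bounds a robust risk by integrating over a coupling. The fact that $S$ does not increase distances underlies the increment estimates of \cite{lee,xu} and is explicit in \cite{birrell}. The tree is the chaining construction of Kolmogorov and Dudley \cite{dudley,lt}. A high-probability form of it for Rademacher sums appears in \cite{panchenko}, and chaining without symmetrization is familiar from bracketing entropy \cite{ossiander}. Our simplification consists in running this construction directly on the cost-regulated loss. The whole argument is then about as long as a proof of Dudley's theorem, which is one of the five steps in the original proof.

\section{Example and Result}
\label{sec:examples}

Two examples show how \eqref{eq:orig} fails without the conventions of Section~\ref{sec:prelim}. In both, $G$ is the identity, $q=q_{g^*}$, and the cost is given by a norm.

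\medskip\noindent\textbf{The ball.}
Let $\X=\{0,a,1\}$ with $0<a\le\frac12$. Take $c(h,h')=|h-h'|$, the uniform distribution $P$ and the counting measure $\nu$. Let $\Gc=\{g^*,g\}$ with
\[
q=(\tfrac13,\tfrac13,\tfrac13),\qquad q_g=(\tfrac16,\tfrac12,\tfrac13),\qquad \rho=W_c(Q_g,Q_{g^*})=a/6 .
\]
For the single loss $\delta_f\equiv\frac13$, we have $\Delta_\gamma\equiv1$, $\J(\tilde\F)=0$ and $\E_P[\delta_f/q_g]=\frac{11}9$. So \eqref{eq:orig} reads
\[
\tfrac{11}{9}\le c_1\gamma a/6+1+c_2/\sqrt n .
\]
This fails for large $n$ whenever $c_1\gamma a<\frac43$. In particular it fails at $\gamma=0$ for every $c_1$. The example also shows that the factor $1/(a\gamma)$ in the constant obtained from \eqref{eq:unscaled} is unavoidable.

\medskip\noindent\textbf{The entropy.}
Let $\X$ be the standard basis of $\mathbb R^{2n}$, with the $\ell_\infty$ distance as cost and with $P$ uniform. Take $\Gc=\{g^*\}$, $q\equiv\mu=\frac1{60}$, $\gamma=60$ and $\rho=1/n$. Condition \eqref{eq:T} holds. Let $\tilde\F$ consist of all $\{0,1\}$-valued functions. Then $\Delta_\gamma(f;\cdot)=60\,\delta_f$ and
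\[
24\J(\tilde\F)/\sqrt n\le24\sqrt{2\log2}<29 .
\]
For any sample, the indicator of the unsampled points has weighted risk at least $30$ and empirical term $0$. Hence, if $c_1$ and $c_2$ do not grow with the size of the problem, the uniform version of \eqref{eq:orig} with the unweighted entropy fails surely for large $n$.

\section{Conclusion}

The generalization bound for adversarial counterfactual learning follows from one pointwise inequality and one union bound over Hoeffding's inequality.

\noindent\textbf{Scope and limitation.} We do not prove the most literal reading of the printed statement, since Section~\ref{sec:examples} refutes it. We prove the statement under the conventions of its original proof, and on finite spaces with positive off-diagonal costs we remove \eqref{eq:T} for every $\gamma>0$. As in the original proof, $\gamma$ and $q$ are chosen before the sample is seen.

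\section*{Broader Impact}

This work is theoretical. Anyone using the bound to certify a recommender should check \eqref{eq:T} or use Corollary~\ref{cor:finite}, since the worst-case risk may otherwise be understated.

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesection}{A.\arabic{section}}

\noindent{\LARGE\textbf{Appendix}}

\bigskip\noindent
The three proofs appear in the order of their statements. The proof of Theorem~\ref{thm:main} is independent of the other two.

\section{Proof for Claim 1}
\label{app:claim}

\begin{proof}
Fix $g\in\tilde\Gc(\rho)$ and a continuous $u$ with $\|u\|\le M$. Apply \eqref{eq:orig} to the loss $qu$ and let $n\to\infty$. The left side is not random, so the law of large numbers gives, for every $\gamma\ge0$,
\begin{equation}
\label{eq:limit}
\int u\,dP_g\le c_1\gamma\rho+\E_P\Big[\sup_{h'}\{u(h')-\gamma c(H,h')\}\Big].
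\end{equation}
Taking $\gamma=0$ and $u\equiv\pm M$ shows that $m_g=1$.

By Kantorovich duality \cite[Theorem 5.10]{villani}, $W_c(P,P_g)$ is the supremum of $\E_{P_g}\phi-\E_P\psi$ over bounded continuous $\phi,\psi$ with $\phi(h')-\psi(h)\le c(h,h')$ for all $h,h'$. Given such a pair, choose $\gamma>0$ with $\gamma\|\phi\|\le M$ and put $u=\gamma\phi$. The supremum in \eqref{eq:limit} is at most $\gamma\psi(H)$. Dividing by $\gamma$ gives $\E_{P_g}\phi-\E_P\psi\le c_1\rho$.
\end{proof}

\section{Proof for Theorem 1}
\label{app:thm}

We use Hoeffding's inequality \cite[Theorem 2]{hoeffding}: for a fixed Borel function $\varphi$ with $\|\varphi\|\le b$ and any $t>0$,
\begin{equation}
\label{eq:hoeffding}
\Pr\big(\sqrt n\,(\E_P\varphi-\E_{P_n}\varphi)>b\sqrt{2t}\,\big)\le e^{-t}.
\end{equation}

\begin{proof}
We may assume $\J(\Uc)<\infty$. For a bounded function $u$, put
\[
Su(h)=\sup_{h'}\{u(h')-\gamma c(h,h')\},\qquad Z(u)=\sqrt n\,\big(\E_P[Su]-\E_{P_n}[Su]\big).
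\]
The function $Su$ is Borel, being a supremum of continuous functions. From the definition, $S0=0$ and $\|Su-Sv\|\le\|u-v\|$. Hence $Z(0)=0$, and $Z$ is continuous for every sample.

\smallskip\noindent\textbf{Sampling.}
Let $r_k=2^{-k}B$, and let $T_k$ be the set of centers of a smallest $r_k$-cover of $\Uc$, with $T_0=\{0\}$. For $k\ge1$, each $v\in T_k$ is within $r_k$ of a member of $\Uc$. It therefore has a parent $v^-\in T_{k-1}$ with $\|v-v^-\|\le r_k+r_{k-1}=3r_k$. Apply \eqref{eq:hoeffding} to $Sv-Sv^-$ with $t_k=\log(2^k|T_k|/\epsilon)$. Outside an event of probability at most $\sum_{k\ge1}|T_k|e^{-t_k}=\epsilon$,
\[
Z(v)-Z(v^-)\le3r_k\sqrt{2t_k}\qquad\text{for all } k\ge1 \text{ and } v\in T_k .
\]
We have $\sqrt{t_k}\le\sqrt{\log|T_k|}+k\sqrt{\log(2/\epsilon)}$. Following parents back to $0$, every center $v$ thus satisfies
\[
Z(v)\le3\sqrt2\sum_{k\ge1}r_k\Big(\sqrt{\log|T_k|}+k\sqrt{\log(2/\epsilon)}\Big)\le6\sqrt2\,\Big(\J(\Uc)+B\sqrt{\log(2/\epsilon)}\Big)\le\sqrt n\,\varepsilon_n .
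\]
The middle step uses $\sum_k kr_k=2B$, and the fact that $\N(r;\Uc)\ge|T_k|$ on the interval $(r_{k+1},r_k]$ of length $r_k/2$. Every $u\in\Uc$ is a limit of centers, so $Z(u)\le\sqrt n\,\varepsilon_n$ as well.

\smallskip\noindent\textbf{Transport.}
Let $u=\delta_f/q$, so that $Su=\Delta_\gamma(f;\cdot)$. By definition, $u(h')\le\gamma c(h,h')+Su(h)$. Integrating over a coupling of $P$ and $R$, and taking the infimum over couplings, gives
\[
\E_R[u]\le\gamma W_c(P,R)+\E_P[Su]\le\gamma W_c(P,R)+\E_{P_n}[Su]+\varepsilon_n .
\]
This is \eqref{eq:master}. Under \eqref{eq:T}, taking $R=P_g$ and using \eqref{eq:Pg} gives \eqref{eq:main}.
\end{proof}

\section{Proof for Corollary 1}
\label{app:cor}

\begin{proof}
Write $\|R-R'\|_1=\sum_h|R(h)-R'(h)|$. Every coupling of two distributions $R,R'$ puts mass at least $\frac12\|R-R'\|_1$ off the diagonal, and a coupling that leaves their common mass in place attains this value. Hence
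\[
\tfrac a2\|R-R'\|_1\le W_c(R,R')\le\tfrac D2\|R-R'\|_1 .
\]
For $g\in\tilde\Gc(\rho)$, the left inequality gives
\[
|m_g-1|\le\|P_g-P\|_1=\E_P\Big[\frac{|q-q_g|}{q_g}\Big]\le\frac\kappa\mu\|Q_g-Q_{g^*}\|_1\le K\rho .
\]
Let $R=P_g/m_g$. Then $\|R-P\|_1\le|1-m_g|+\|P_g-P\|_1\le2K\rho$, so the right inequality gives $W_c(P,R)\le KD\rho$. Now \eqref{eq:scaled} follows from \eqref{eq:master} and \eqref{eq:Pg}. Finally,
\[
\E_P[\delta_f/q_g]=m_g\,\E_R[\delta_f/q]\le\E_R[\delta_f/q]+BK\rho ,
\]
which gives \eqref{eq:unscaled}.
\end{proof}

\end{document}
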